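# The Price of Linear Methods for Sensor Placement on Manifolds: Sharp Bounds on Over-Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Most sensor placement techniques see the data only through its mean and covariance. Otto and Rowley showed by example that such techniques can fail to find small sets of sensors from which a state on a low-dimensional manifold can be reconstructed. We determine how many sensors they need in order never to fail. Consider $r$-dimensional manifolds in $\mathbb{R}^n$ with reach at least one and volume about $V\le n$, where each sensor reads one coordinate. Up to constants depending only on $r$, the best deterministic rule based on the covariance needs $V$ sensors for curves, $V\ln^{5/3}(en/V)$ for surfaces, and $V^{2/r}n^{1-2/r}$ when $r\ge3$. Rules that use no more modes than sensors, such as pivoted QR, need $V^{2/(r+2)}n^{r/(r+2)}$. On the manifolds that force these bounds, $r+3$ sensors suffice, and the secant-based greedy algorithm succeeds with $O(\ln n)$. The upper bounds are attained by a polynomial-time rule whose worst-case noise amplification has the optimal order.

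## 1. Introduction

The state of a fluid flow or a parametrized differential equation often lies on a low-dimensional manifold that is far from every low-dimensional subspace. A few point measurements may then determine the state through a nonlinear map. In practice the points are chosen by pivoted QR factorization [11], [18], D-optimal design [16], or LASSO [23]. All of these methods work from second-order statistics.

S. E. Otto and C. W. Rowley [21] demonstrated that these methods can select sensors whose readings coincide on distinct states. They proposed greedy algorithms based on secants as a remedy. Their examples leave a quantitative question. A covariance-based method succeeds once it is allowed enough sensors, so *how much over-sensing is forced by looking only at the covariance?* We ask this for manifolds whose volume and reach are controlled, so that neither tight turns nor near self-contacts can be blamed for a failure. We allow every deterministic rule, regardless of its running time.

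The answer is given in the following table, where lengths are measured in units of the reach. Every entry is sharp up to constants depending only on $r$.

| Dimension | Entire covariance available | No more modes than sensors |
|---|---|---|
| $r=1$ | $V$ | $V^{2/3}n^{1/3}$ |
| $r=2$ | $V\ln^{5/3}(en/V)$ | $V^{1/2}n^{1/2}$ |
| $r\ge3$ | $V^{2/r}n^{1-2/r}$ | $V^{2/(r+2)}n^{r/(r+2)}$ |

For a periodic orbit, a suitable linear rule has a guarantee that is independent of the number of grid points, while pivoted QR has no such guarantee. From dimension two onward, no linear rule has one. Both columns follow from a single formula for rules that see $q$ modes (Theorem 2.3).

To our knowledge this minimax problem has not been studied, but several lines of work are close to it. A number of dense random measurements logarithmic in $V$ suffices to embed a manifold [4], [12]. For point sensors, Christoffel sampling gives guarantees that use the nonlinear model class itself [2], [22]. C. Fefferman et al. [14] project onto principal components before fitting a manifold of given reach. J. Aghili et al. [3] prove that the leading modal coefficients determine the state locally. Corollary 4.3 gives a global statement of this kind with the exact rate.

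The closest relative of our problem is the comparison of point samples with general linear information in $L^2$ approximation. There, square summability of the approximation numbers is the dividing line [15], [17], [9], [6], and logarithmic losses occur at the boundary [19]. Our transition at $r=2$ has the same origin. We borrow the use of a weighted ellipsoid from D. Krieg and M. Ullrich [17], and the general idea of a fooling function from that literature. In our problem, however, no function class is given. We must find out which secants are compatible with a covariance matrix, and a fooling perturbation must preserve the covariance exactly while respecting the bounds on reach and volume. These constraints produce the exponent $5/3$.

Section 2 defines the problem and states the main theorem. Section 3 constructs manifolds on which linear rules fail, and Section 4 develops a rule that matches the resulting bounds. Section 5 shows that the polynomial cost can be avoided by using secants or by randomizing.

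## 2. Background on Linear Rules and Admissible Manifolds

Fix $r\ge1$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $r$. Norms of vectors are Euclidean. The *reach* of $\mathcal X\subset\mathbb R^n$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal X$ has a unique nearest point in $\mathcal X$.

**Definition 2.1 (Admissible Pair).** A pair $(\mathcal X,\mu)$ is *admissible* for $(V,n)$ if $\mathcal X\subset\mathbb R^n$ is a compact $r$-dimensional $C^4$ submanifold without boundary, its reach is at least $1$, and $\mu$ is a probability measure on $\mathcal X$ whose density with respect to volume lies in $[1/(2V),\,2/V]$.

In particular, $V/2\le\operatorname{vol}\mathcal X\le2V$. A *unit secant* is a vector $(x'-x)/\|x'-x\|$ with distinct $x,x'\in\mathcal X$. A set of sensors $S\subseteq\{1,\dots,n\}$ measures $x_S=(x_j)_{j\in S}$, and it *reconstructs* $\mathcal X$ if $x\mapsto x_S$ is injective on $\mathcal X$. As in [21], its *amplification* is the Lipschitz constant of the reconstruction map,
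$$L(S)=\sup_{x\ne x'\in\mathcal X}\frac{\|x-x'\|}{\|x_S-x'_S\|}.$$

Let $\bar x$ and $\Sigma=\sum_k\lambda_ku_ku_k^T$ be the mean and covariance of $\mu$, with orthonormal $u_k$ and $\lambda_1\ge\lambda_2\ge\cdots$. Put $\lambda_k=0$ for $k>n$. The leading $q$ modes, including any ties, are recorded by
$$\Sigma^{(q)}=\sum_{k\le n:\ \lambda_k\ge\lambda_q}\lambda_ku_ku_k^T .$$

**Definition 2.2 (Linear Rule).** A *$q$-mode linear rule* is any function that assigns a set of sensors to each input $(\bar x,\Sigma^{(q)})$. It may depend on $r,V,n,q$. We write $K_r(V,n,q)$ for the least $K$ such that some $q$-mode rule reconstructs every admissible pair using at most $K$ sensors.

In the limit of unlimited data, and with fixed tie-breaking, D-optimal selection and LASSO regression onto the state or its principal components are $n$-mode rules. Pivoted QR on $K$ modes is a $K$-mode rule.

**Theorem 2.3 (Price of Linearity).** *There are constants $V_0,c,C>0$ such that the following holds whenever $V_0\le V\le q\le n$. Put*
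$$\boxed{\ \Lambda=n\Big(\frac Vq\Big)^{2/r}+\begin{cases}V\ln^{5/3}(en/V),&r=2,\\ V,&r\ne2.\end{cases}\ }$$

*(a) There is a single input $(\bar x,\Sigma^{(q)})$ such that every set of at most $c\Lambda$ sensors fails to reconstruct some admissible pair with this input. For that pair, another set of at most $r+3$ sensors has amplification at most $2\sqrt n$.*

*(b) If $C\Lambda\le K\le n$, then a $q$-mode rule selects at most $K$ sensors with $L(S)\le C\sqrt{n/K}$ for every admissible pair. Given the leading $q$ eigenpairs, it runs in polynomial time.*

*Consequently $K_r(V,n,q)\asymp\Lambda$.*

When $C\Lambda>n$, the last assertion follows by selecting all sensors. The amplification in (b) has the optimal order for any method, because a secant parallel to $(1,\dots,1)$ forces $L(S)\ge\sqrt{n/K}$. Taking $q=n$ gives the first column of the table, and the next statement gives the second.

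**Corollary 2.4 (No More Modes than Sensors).** *Let $V_0\le V\le n$. The least $K$ for which some $K$-mode rule reconstructs every admissible pair with at most $K$ sensors has order $K_0=V^{2/(r+2)}n^{r/(r+2)}$.*

*Proof.* Such a rule is also a $q$-mode rule for $q=\max\{K,\lceil V\rceil\}$. Hence $K\gtrsim n(V/q)^{2/r}$, which gives $K\gtrsim K_0$ for either value of $q$. Conversely, $\Lambda\lesssim K_0$ whenever $q\ge K_0$. We may therefore take $q=K=\min\{n,\lceil C'K_0\rceil\}$ with a large constant $C'$. ∎

We use three standard geometric facts.

* **(G1)** A compact submanifold has reach at least $\tau$ if and only if $\operatorname{dist}(x'-x,T_x\mathcal X)\le\|x'-x\|^2/(2\tau)$ for all $x,x'\in\mathcal X$ [13, Theorem 4.18].
* **(G2)** If the reach is at least $1$, then unit-speed geodesics satisfy $\|\gamma''\|\le1$, the sectional curvatures lie in $[-2,1]$, and the injectivity radius is at least $\pi$ [1, Proposition A.1].
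* **(G3)** By (G2) and Rauch comparison, the exponential map is uniformly bi-Lipschitz on unit balls. Thus a geodesic ball of radius $s\le1$ has volume $\asymp s^r$, and functions with mean zero on the ball satisfy $\int f^2\lesssim s^2\int\|\nabla f\|^2$ there.

## 3. Problems with Covariance-Based Placement

We will place a small fold in exactly those coordinates that a rule has selected, and then add other bumps so that the covariance does not reveal which coordinates were folded.

A rough count explains the three regimes. A fold of width $a$ can tilt a tangent vector by about $a$. Concealing its direction among $d$ others takes volume $da^r\le V$, and the fold can then defeat about $a^2d\le Va^{2-r}$ sensors. Large folds are best when $r=1$ and small folds are best when $r\ge3$. When $r=2$, many scales can be combined.

### 3.1. A Family of Perturbed Manifolds

Fix a smooth embedded sphere $Y_0\subset\mathbb R^{r+1}$ that contains $[-1,1]^r\times\{0\}$. Let $Y=RY_0$ have volume $V$, so that $R\asymp V^{1/r}$. We take $V_0$ large enough that $R\ge16$, the reach of $Y$ is at least $10$, and $n\ge4r$. Identify $\Omega=(-R,R)^r$ with the corresponding flat part of $Y$.

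Let $m$ be the power of two with $n/8<m\le n/4$, and define the linear isometry $E:\mathbb R^{r+1}\to\mathbb R^n$ by
$$Ey=\Big(\underbrace{\tfrac{y_1}{\sqrt m},\dots,\tfrac{y_1}{\sqrt m}}_{m},\ y_2,\dots,y_{r+1},\ 0,\dots,0\Big).$$
For $h\in C^4_c(\Omega;\mathbb R^n)$, extended by zero to $Y$, put $F_h(y)=Ey+h(y)$. Let $\mathcal X_h=F_h(Y)$, and let $\mu_h$ be the image of the uniform probability measure on $Y$. The next two lemmas are proved in Appendix A.

**Lemma 3.1 (Small Perturbations are Admissible).** *There is a constant $\eta_0>0$ with the following property. If $h$ and its partial derivatives of orders one and two have norm at most $\eta_0$, then $(\mathcal X_h,\mu_h)$ is admissible, and $F_h$ changes Euclidean distances by factors between $1/2$ and $2$.*

**Lemma 3.2 (Orthogonal Bumps).** *There are a power of two $B\ge2$ and a function $\varphi\in C^4(\mathbb R^r)$, supported in $(-\frac12,\frac12)^r$ and orthogonal to all affine functions, such that $\partial_1\varphi(0)>0$, $D^2\varphi(0)=0$, and the functions*
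$$\varphi_{s,k}(y)=s^{-r/2}\varphi(y/s-k),\qquad s\in\{1,B^{-1},B^{-2},\dots\},\quad k\in\mathbb Z^r,$$
*are orthonormal in $L^2(\mathbb R^r)$.*

We call these functions *bumps* and these values of $s$ *scales*. Distinct bumps of the same scale have disjoint supports. Suppose that $h=\sum_if_iz_i$, where the $f_i$ are distinct bumps supported in $\Omega$ and $z_i\in\mathbb R^n$. Orthogonality shows that the mean of $\mu_h$ does not depend on $h$ and that
$$\Sigma=\Sigma_0+\frac1V\sum_iz_iz_i^T,\qquad\Sigma_0=E\operatorname{Cov}(y)E^T.\tag{3.1}$$

The concealing bumps will lie in the three disjoint cubes
$$\Omega_t=\big(tR/4,\,(t+1)R/4\big)\times(0,R/4)^{r-1},\qquad t=1,2,3.$$
Each cube contains the supports of at least $(R/8s)^r=c_0Vs^{-r}$ bumps of scale $s$, where $c_0\le1$ is a constant.

### 3.2. Hiding a Fold from the Entire Covariance

**Proposition 3.3 (Multiscale Fold).** *There is a constant $C_0\ge2$ with the following property. Let $1\le J\le K$ be integers, let $a_1>\dots>a_J$ and $b_1>\dots>b_J$ be scales, and let $d_1<\dots<d_J$ be powers of two in $[K+3,m]$. Suppose that*
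$$d_l\le c_0Vb_l^{-r}\ \text{ for all } l,\qquad\sum_l(a_l/b_l)^{r+4}\le1,\qquad\sum_la_l\sqrt{d_l}\ge C_0\sqrt K.\tag{3.2}$$
*Then each set $S$ of at most $K$ sensors fails to reconstruct an admissible pair whose mean and covariance do not depend on $S$. For this pair, some set of $r+3$ sensors has amplification at most $2\sqrt n$.*

*Proof.* At level $l$, divide $\{1,\dots,m\}$ into $d_l$ consecutive blocks of equal size. These partitions are nested. Let $p_{l,i}\in\mathbb R^n$ be the indicator of block $i$ scaled to unit length, and put $P_l=\sum_ip_{l,i}p_{l,i}^T$.

Choose $j_1,j_2,j_3$ in three different first-level blocks that miss $S$. At each level choose a family $\mathcal A_l$ of exactly $K$ blocks that covers $S\cap\{1,\dots,m\}$ and avoids $j_1,j_2,j_3$. Both choices are possible because $d_l\ge K+3$. The unit vector
$$v_l=K^{-1/2}\sum_{i\in\mathcal A_l}p_{l,i}$$
vanishes at $j_1,j_2,j_3$ and equals $\sqrt{d_l/(Km)}$ at every $j\in S$ with $j\le m$.

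By the first condition in (3.2), we can assign to the blocks at level $l$ distinct bumps $f_{l,i}$ of scale $b_l$ supported in $\Omega_1\cup\Omega_2\cup\Omega_3$. We do this so that the block containing $j_t$ receives a bump in $\Omega_t$. For a small constant $\eta>0$, define
$$h=\eta\sum_{l=1}^Ja_l^{2+r/2}\Big[-\varphi_{a_l,0}\,v_l+\sum_{i=1}^{d_l}f_{l,i}\,(I-v_lv_l^T)p_{l,i}\Big].$$

*The covariance.* All the bumps in this formula are distinct. Since $P_lv_l=v_l$, we have
$$v_lv_l^T+(I-v_lv_l^T)P_l(I-v_lv_l^T)=P_l .$$
Therefore (3.1) gives $\Sigma=\Sigma_0+\eta^2V^{-1}\sum_la_l^{r+4}P_l$, which does not depend on $S$.

*Admissibility.* The terms containing $\varphi_{a_l,0}$ contribute $O(\eta\sum_la_l)=O(\eta)$ to $h$ and to its first derivatives. Since $\|D^2\varphi(z)\|\lesssim\|z\|$ and $\varphi$ has bounded support, their contribution to the second derivatives at $y$ is at most
$$\eta\sum_l\|D^2\varphi(y/a_l)\|\lesssim\eta\sum_{l:\ a_l\ge2\|y\|/\sqrt r}\frac{\|y\|}{a_l}\lesssim\eta .$$

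Among the remaining terms, at most one per level is active at a given point. A derivative of their sum of order $0$, $1$ or $2$ therefore has the form
$$\sum_l\xi_l\big(p_{l,i_l}-\langle v_l,p_{l,i_l}\rangle v_l\big),\qquad|\xi_l|\lesssim\eta(a_l/b_l)^{2+r/2}.$$
The second condition in (3.2) gives $\|\xi\|\lesssim\eta$. We have $|\langle p_{l,i},p_{l',i'}\rangle|\le2^{-|l-l'|/2}$, so the Gram matrix of the vectors $p_{l,i_l}$ has row sums below $6$. Also $|\langle v_l,p_{l,i}\rangle|\le K^{-1/2}$. The displayed vector thus has norm at most $(\sqrt6+\sqrt{J/K})\|\xi\|\lesssim\eta$. We fix $\eta$ small enough for Lemma 3.1 to apply.

*Failure of $S$.* Consider the segment $y=te_1$, $|t|\le R/4$. All $f_{l,i}$ vanish on it, as do all coordinates $x_j$ with $j>m$. Every $j\in S$ with $j\le m$ reads the same value $G(t)/\sqrt m$, where
$$G(t)=t-\eta\sum_la_l^2\sqrt{d_l/K}\;\varphi(te_1/a_l).$$
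Choose $C_0\ge2$ with $\eta\,\partial_1\varphi(0)\,C_0>1$. The third condition in (3.2) gives $G'(0)<0$, while $G(\pm R/4)=\pm R/4$. So $G$ is continuous and not monotone, and hence it is not injective. Since $F_h$ is injective, two distinct states have the same measurements.

*A small successful set.* Let $S^*=\{j_1,j_2,j_3,m+1,\dots,m+r\}$. The component $h_{j_t}$ is supported in $\Omega_t$, because every $v_l$ vanishes at $j_t$. Given $y,y'\in Y$, one of the three cubes contains neither point, and the corresponding sensor records the difference $(y_1-y_1')/\sqrt m$. The last $r$ sensors record the other components of $y-y'$. The measurements therefore differ by at least $\|y-y'\|/\sqrt m$, and Lemma 3.1 gives $L(S^*)\le2\sqrt m$. ∎

### 3.3. Hiding a Fold below the Leading Modes

A rule that sees only $q$ modes is easier to mislead, since it suffices to supply $q$ modes that are more energetic than the fold.

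**Proposition 3.4 (Low-Energy Fold).** *Let $q\le n/2$, let $b$ be a scale with $q\le c_0Vb^{-r}$, and let $1\le K\le b^2m/(2C_0^2)$ be an integer. Then each set $S$ of at most $K$ sensors fails to reconstruct an admissible pair whose input $(\bar x,\Sigma^{(q)})$ does not depend on $S$. For this pair, some set of $r+1$ sensors has amplification at most $2\sqrt n$.*

*Proof.* Since $K\le m/8$, there are disjoint sets $U,U'\subset\{1,\dots,m\}$ of size $K$ with $S\cap\{1,\dots,m\}\subseteq U$. Put $v=(\mathbf 1_U-\mathbf 1_{U'})/\sqrt{2K}$. Choose distinct bumps $f_1,\dots,f_q$ of scale $b$ in $\Omega_1$. As $m+r+q\le n$, we may define
$$h=\eta\,b^{2+r/2}\Big[-\varphi_{b,0}\,v+2\sum_{i=1}^qf_i\,e_{m+r+i}\Big].$$
The supports are disjoint, so $h$ and its first two derivatives are $O(\eta)$. We may assume that $\eta$ was fixed small enough for Lemma 3.1 to apply here too.

With $\sigma=\eta^2b^{r+4}/V$, formula (3.1) reads
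$$\Sigma=\Sigma_0+4\sigma\sum_{i=1}^qe_{m+r+i}e_{m+r+i}^T+\sigma vv^T .$$
The entries of $v$ sum to zero, so the three terms have mutually orthogonal ranges. Thus $\lambda_q\ge4\sigma$, and $\Sigma^{(q)}$ is determined by the first two terms, which do not depend on $S$.

On the segment used above, the coordinates $j>m$ vanish. The other sensors in $S$ read $G(t)/\sqrt m$, where now
$$G(t)=t-\eta b^2\sqrt{m/(2K)}\,\varphi(te_1/b).$$
Again $G'(0)<0$ and $G(\pm R/4)=\pm R/4$, so $S$ fails. Finally, any $j\le m$ outside $U\cup U'$ reads $y_1/\sqrt m$ exactly. Together with $m+1,\dots,m+r$, it gives amplification at most $2\sqrt m$. ∎

### 3.4. Choosing the Scales

*Proof of Theorem 2.3(a).* It suffices to obtain $K$ of the order of the larger term in $\Lambda$. That term is at least $V_0$, so rounding $K$ down is harmless when $V_0$ is large. A construction that fixes $\Sigma$ also fixes every $\Sigma^{(q)}$.

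*The term $V$.* Apply Proposition 3.3 with $J=1$ and $a_1=b_1=1$. Let $d_1$ be the largest power of two not exceeding $\min\{c_0V,m\}$, and take $K=\lfloor d_1/C_0^2\rfloor\asymp V$. Note that $K+3\le4K\le d_1$.

*The term $n(V/q)^{2/r}$.* Let $b$ be the largest scale with $q\le c_0Vb^{-r}$, so that $b\asymp(V/q)^{1/r}$. If $q\le n/2$, apply Proposition 3.4 with $K=\lfloor b^2m/(2C_0^2)\rfloor$. If $q>n/2$, then $m\le q$, and we apply Proposition 3.3 with $J=1$, $a_1=b_1=b$, $d_1=m$ and $K=\lfloor b^2m/C_0^2\rfloor$.

*The term $V\ln^{5/3}(en/V)$ for $r=2$.* Let $d$ be the largest power of two not exceeding $c_0V$, and let $J$ be the largest integer with $dB^{4J}\le m$. If $J<1$, then $n\lesssim V$ and the first case suffices. Otherwise $J\asymp\ln(en/V)$. Let $\rho$ be the largest scale with $\rho^6\le1/J$, and set
$$b_l=B^{-(J+l)},\qquad a_l=\rho\,b_l,\qquad d_l=d\,b_l^{-2},\qquad K=\lfloor J^2\rho^2d/C_0^2\rfloor\asymp VJ^{5/3}.$$
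Then $\sum_l(a_l/b_l)^6=J\rho^6\le1$ and $\sum_la_l\sqrt{d_l}=J\rho\sqrt d$, so (3.2) holds. We also have $d_J\le m$ and $d_1\ge4^{J+1}d\ge4J^2d\ge K+3$. Finally, $K\ge J$ when $V_0$ is large. Proposition 3.3 completes the proof. ∎

**Remark 3.5.** In these constructions, the cross-covariance of the state with the latent coordinates $y$ equals $E\operatorname{Cov}(y)$ for every $S$. The lower bounds therefore persist if the rule is also given this matrix. This covers an idealized form of the LASSO method in [21] that regresses onto manifold learning coordinates.

## 4. An Optimal Linear Rule using the Spectrum

To match the lower bounds, we must extract all the information about secants that a covariance matrix contains. We show that a direction seen by any secant carries a definite amount of variance, and that a manifold of limited volume has little variance in its trailing modes.

### 4.1. Bounding Secants by the Covariance

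Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{u_i:i>k\}$, and define
$$\alpha_k=(V\lambda_k)^{1/(r+4)}.$$

**Lemma 4.1 (Secants Carry Variance).** *For an admissible pair, every unit secant $v$ and every unit vector $w$ satisfy $|\langle w,v\rangle|^{r+4}\lesssim V\,w^T\Sigma w$. In particular, $\|\Pi_kv\|\lesssim\alpha_k$.*

*Proof.* Write $v=(x'-x)/\ell$ and assume that $\varepsilon=|\langle w,v\rangle|>0$. Let $f=\langle w,\cdot\rangle$ on $\mathcal X$, and let $\Gamma=\max\|\nabla f\|\le1$. We first find two geodesic balls of radius at least $\varepsilon/16$ on which the ranges of $f$ are separated by at least $\varepsilon^2/16$.

Suppose that $\Gamma\ge\varepsilon/2$. Start at a point where the maximum is attained, and follow the geodesic in the direction of $\nabla f$ for length $\Gamma$. By (G2), $f$ increases by at least $\Gamma^2/2$. On the balls of radius $\Gamma/8$ about the two endpoints, $f$ differs from its central value by at most $\Gamma^2/8$. These balls have the required property.

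Suppose instead that $\Gamma<\varepsilon/2$. By (G1), $\varepsilon\le\Gamma+\ell/2$. Hence $\ell\ge\varepsilon$ and $|f(x')-f(x)|\ge\varepsilon^2$. On the balls of radius $\varepsilon/2$ about $x$ and $x'$, $f$ differs from its central value by at most $\varepsilon^2/4$. These balls again have the required property.

Throughout one of the two balls, $f$ differs from its mean by at least $\varepsilon^2/32$. By (G3), that ball has $\mu$-measure $\gtrsim\varepsilon^r/V$. This proves the first assertion. For the second, take $w=\Pi_kv/\|\Pi_kv\|$ when $\Pi_kv\neq 0$. ∎

**Lemma 4.2 (Summable Spectral Decay).** *There is an even integer $k_0\asymp V$, depending only on $r$ and $V$, such that every admissible pair satisfies*
$$\sum_{l\ge0}\theta_l^{\,r+4}\lesssim1,\qquad\text{where }k_l=2^lk_0\text{ and }\theta_l=\alpha_{k_l}(k_l/V)^{1/r}.$$

*Proof.* Let $\omega_1\le\omega_2\le\cdots$ be the eigenvalues of $-\Delta$ on $\mathcal X$, with eigenfunctions $\chi_i$ that are orthonormal with respect to volume. We recall the standard lower bound for them. By (G3), for $s\le1/2$ the geodesic balls of radius $s$ about a maximal $s$-separated set cover $\mathcal X$ with bounded overlap, and there are $O(Vs^{-r})$ of them. A function with mean zero on each ball satisfies $\int f^2\lesssim s^2\int\|\nabla f\|^2$. The min–max principle then gives a constant $C_1$ such that
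$$\omega_i\gtrsim(i/V)^{2/r}\qquad\text{for }i\ge C_1V.$$
Set $k_0=2\lceil C_1V\rceil$.

Expand the position vector as $x=\sum_i\hat x_i\chi_i$ with $\hat x_i\in\mathbb R^n$. By (G2), $\|\Delta x\|\le r$, so
$$\sum_i\omega_i^2\|\hat x_i\|^2\le2r^2V.$$
The sum of the first $k$ terms of the expansion takes values in a subspace of dimension at most $k$. The optimality of principal components and the upper bound on the density give
$$k\lambda_{2k}\le\sum_{i>k}\lambda_i\le\frac2V\sum_{i>k}\|\hat x_i\|^2 .$$
Since $\theta_l^{\,r+4}=k_l\lambda_{k_l}(k_l/V)^{4/r}$, summing a geometric series yields
$$\sum_l\theta_l^{\,r+4}\le\frac4V\sum_l\Big(\frac{k_l}V\Big)^{4/r}\sum_{i>k_l/2}\|\hat x_i\|^2\lesssim\frac1V\sum_{i>k_0/2}\Big(\frac iV\Big)^{4/r}\|\hat x_i\|^2\lesssim\frac1V\sum_i\omega_i^2\|\hat x_i\|^2\lesssim1.\qquad∎$$

By monotonicity of the eigenvalues, the lemma implies
$$\alpha_k\lesssim(V/k)^{1/r}\qquad\text{for }k\ge k_0.\tag{4.1}$$
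It was observed in [21] that a few leading principal components need not determine the state. Lemma 4.1 and (4.1) show how many always do. The following statement is trivial for $k<k_0$.

**Corollary 4.3 (Principal Components Preserve Secants).** *For an admissible pair, every unit secant satisfies $\|\Pi_kv\|\lesssim(V/k)^{1/r}$. Hence, for $0<\varepsilon<1$, the leading $O(V\varepsilon^{-r/2})$ principal components preserve all squared distances on $\mathcal X$ within a factor $1-\varepsilon$.*

The rate is sharp for $V\le k\le n/2$. To see this, use the manifold from the proof of Proposition 3.4 with $q=k$, $b\asymp(V/k)^{1/r}$ and $K=1$. Its admissibility and its covariance do not require the fold condition. The tangent vector $Ee_1-\eta b\,\partial_1\varphi(0)v$ has a component of order $b$ orthogonal to the leading $k$ modes, and its direction is a limit of unit secants.

### 4.2. Selecting the Sensors

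We use the extension by M. B. Cohen, J. Nelson and D. P. Woodruff of the sparsification theorem of J. Batson, D. A. Spielman and N. Srivastava [5].

**Lemma 4.4 (Sparsification [7, Section 4]).** *Let $A$ be a real matrix with $n$ rows, $\|A\|\le1$ and $\|A\|_F^2\le k$, where $k\ge1$. For $0<\delta<1/2$, a deterministic polynomial-time algorithm finds a diagonal matrix $W\succeq0$ with $O(k/\delta^2)$ nonzero entries such that $\|A^TWA-A^TA\|\le\delta$.*

The number of sensors that we need is governed by the following function of the leading eigenvalues:
$$\boxed{\ H=\sum_{l\ge0:\ k_l<q}\alpha_{k_l}\sqrt{k_l}.\ }$$

**Theorem 4.5 (Spectral Amplification Guarantee).** *Let $q\ge k_0$ and $k_0+H^2+n\alpha_q^2\le T\le n$. From the leading $q$ eigenpairs one can compute, in polynomial time, a set $S$ of $O(T)$ sensors such that $L(S)\le2\sqrt{n/T}$ for every admissible pair with these eigenpairs.*

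*Proof.* Define $A=\sum_{k\le n}\sqrt{\beta_k}\,u_ku_k^T$, where
$$\beta_k=\begin{cases}1,&k\le k_0,\\ \min\{1,\ T/n+H\alpha_{k_l}/\sqrt{k_l}\},&k_l<k\le\min\{k_{l+1},q\},\\ T/n,&k>q.\end{cases}$$
This matrix is a multiple of the identity on the complement of the leading $q$ modes, so it can be computed from them. Each band $(k_l,k_{l+1}]$ contains $k_l$ indices. Therefore
$$(T/n)I\preceq A^2\preceq I,\qquad\|A\|_F^2\le k_0+T+H^2\le2T.$$

Let $v$ be a unit secant, and consider $\|A^{-1}v\|^2=\sum_k\langle v,u_k\rangle^2/\beta_k$. The terms with $\beta_k=1$ contribute at most $1$. By Lemma 4.1, the other terms in band $l$ contribute $O(\alpha_{k_l}\sqrt{k_l}/H)$, or zero if $\alpha_{k_l}=0$. These contributions sum to $O(1)$. The terms with $k>q$ contribute $O(n\alpha_q^2/T)=O(1)$. Thus $\|A^{-1}v\|^2\le C_2$ for a constant $C_2\ge1$.

Apply Lemma 4.4 with $\delta=1/(4C_2)$, and let $S$ index the nonzero entries of $W$. Every unit secant satisfies
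$$v^TWv\ge\|v\|^2-\delta\|A^{-1}v\|^2\ge\tfrac12 .$$
Moreover, $AWA\preceq2I$ implies $W\preceq2A^{-2}\preceq(2n/T)I$. Since $W$ is diagonal and supported on $S$, we conclude that $\|v_S\|^2\ge T/(4n)$. ∎

*Proof of Theorem 2.3(b).* If $C$ is large, then $C\Lambda\le n$ forces $q\ge k_0$. We have $k_0\lesssim V$, and (4.1) gives $n\alpha_q^2\lesssim n(V/q)^{2/r}$. It remains to estimate
$$H=\sqrt V\sum_{l:\ k_l<q}\theta_l\,(k_l/V)^{1/2-1/r}$$
using Lemma 4.2.

If $r=1$, the factors multiplying $\theta_l$ decrease geometrically, so $H^2\lesssim V$. If $r\ge3$, they increase geometrically, so
$$H^2\lesssim V(q/V)^{1-2/r}\le n(V/q)^{2/r}.$$
If $r=2$, they all equal one and there are $J\lesssim\ln(en/V)$ terms. Hölder's inequality gives
$$H^2\le V\Big[J^{5/6}\Big(\sum_l\theta_l^6\Big)^{1/6}\Big]^2\lesssim VJ^{5/3}.$$

In every case $k_0+H^2+n\alpha_q^2\lesssim\Lambda$. Apply Theorem 4.5 with $T$ equal to a sufficiently small constant multiple of $K$, and choose $C$ accordingly. ∎

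**Remark 4.6.** For surfaces, the rate (4.1) alone would give $H^2\lesssim VJ^2$. That rate can be attained at any one scale, but Lemma 4.2 prevents it from being attained at all scales together. The choice $\rho\asymp J^{-1/6}$ in Section 3.4 corresponds to equality in Hölder's inequality.

## 5. Avoiding the Bound with Secants or Random Sampling

Theorem 2.3(a) concerns rules that are both covariance-based and deterministic. We now check that removing either restriction eliminates the polynomial cost on its examples. Both arguments use the following familiar approximation, in the spirit of [4], [12], which is proved in Appendix A.

**Lemma 5.1 (Sampled Secants).** *Let $(\mathcal X,\mu)$ be admissible with $V\le n$. There is a set $\mathcal X_N\subset\mathcal X$ of $N\lesssim n^{r+1}$ points such that every unit secant of $\mathcal X$ lies within $1/(12\sqrt n)$ of a unit secant of $\mathcal X_N$.*

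### 5.1. The Greedy Secant Algorithm

With the full state as the target, the amplification objective of [21] is
$$f_L(S)=\sum_{x\ne x'\in\mathcal X_N}\min\Big\{\frac{\|x_S-x'_S\|^2}{\|x-x'\|^2},\ \frac1{L^2}\Big\}.$$
It is shown there to be normalized, monotone and submodular.

**Proposition 5.2 (Secants Succeed on the Hard Examples).** *On each manifold from Theorem 2.3(a), $O(\ln n)$ greedy steps for $f_L$ with $L=2\sqrt n$ produce a set with amplification at most $4\sqrt n$ on all of $\mathcal X$.*

*Proof.* Some set of at most $r+3$ sensors makes every summand equal to $L^{-2}$. By the classical greedy bound [20], the total deficit after $k$ steps is at most $e^{-k/(r+3)}N^2L^{-2}$. Once $k\ge(r+3)\ln(2N^2)$, every summand is at least $1/(2L^2)$. Hence $\|v_S\|\ge1/(3\sqrt n)$ for the sampled unit secants, and Lemma 5.1 gives $\|v_S\|\ge1/(4\sqrt n)$ for all unit secants. ∎

### 5.2. Randomized Linear Rules

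Corollary 4.3 also allows the standard technique of leverage score sampling [10] to be applied to the whole manifold.

**Proposition 5.3 (Random Sampling Guarantee).** *For $V_0\le V\le n$, there is a randomized rule that uses $O(V)$ modes and selects $O(V\ln n)$ sensors in expectation. For each admissible pair, it achieves $L(S)\le2\sqrt n$ with probability at least $1-1/n$.*

*Proof.* By Corollary 4.3, choose $D\le n$ with $D\lesssim V$ such that $\|\Pi_Dv\|\le1/8$ for all unit secants. Let $\ell_j=(I-\Pi_D)_{jj}$. Select each $j$ independently with probability $\pi_j=\min\{1,t(\ell_j+1/n)\}$, where $t\ge1$. The expected number selected is at most $t(D+1)$.

Fix a unit secant $v$, and put $u=v-\Pi_Dv$ and $z_j=\min\{u_j^2,v_j^2\}$, where subscripts now denote coordinates. Then $z_j\le\ell_j$ and
$$1\ge\sum_jz_j\ge1-\|u-v\|\,\|u+v\|\ge\tfrac34 .$$
The sum $Z=\sum_{j\in S}z_j/\pi_j$ has mean at least $3/4$. Its nonconstant summands are independent, lie in $[0,1/t]$, and have total variance at most $1/t$. Bernstein's inequality gives $Z\ge1/2$ except with probability $e^{-c't}$. In that event $\|v_S\|^2\ge Z/n\ge1/(2n)$.

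Take $t$ to be a large multiple of $\ln n$, and apply a union bound over the sampled secants of Lemma 5.1. The result follows because $1/\sqrt2-1/12>1/2$. ∎

This guarantee holds separately for each manifold. By Theorem 2.3(a), there is an input for which no set of at most $c\Lambda$ sensors, however it was obtained, can be certified from that input alone.

## 6. Conclusion

We have determined, up to constants depending on the intrinsic dimension, the worst-case number of sensors needed by deterministic methods based on second-order statistics. Truncating the modal basis is costly even for a loop. Using the entire spectrum removes the dependence on the ambient dimension for curves, leaves a factor $\ln^{5/3}(en/V)$ for surfaces, and leaves a power of $n$ in higher dimensions. The same examples can be reconstructed from $r+3$ sensors, so the cost comes from the information available to the method.

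These are worst-case statements about exact population moments, and we have not tracked how the constants depend on $r$. It remains open how the thresholds change when a rule is given moments of higher order.

## Appendix A. Proofs

*Proof of Lemma 3.1 (Small Perturbations are Admissible).* By (G1), the slab $\Omega\times(-1,1)$ meets $Y$ only in $\Omega\times\{0\}$. Fix a smooth function $\zeta$ supported in $(-1,1)$ with $\zeta(0)=1$. Then
$$F(y)=Ey+\zeta(y_{r+1})\,h(y_1,\dots,y_r)$$
extends $F_h$ to $\mathbb R^{r+1}$. For small $\eta_0$, the operator norms of $DF-E$ and $D^2F$ are at most $1/(10r)$. Thus $F$ changes distances by factors within $1\pm1/(10r)$, and $r$-dimensional volumes by factors in $[1/2,2]$. In particular, $F_h$ is a $C^4$ embedding and $\mu_h$ has an admissible density.

For $y,y'\in Y$, let $z$ be the projection of $y'-y$ onto $T_yY$. By (G1), $\|y'-y-z\|\le\|y'-y\|^2/20$. Taylor's theorem gives
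$$\|F(y')-F(y)-DF(y)z\|\le\frac{1+1.1}{20}\|y'-y\|^2\le\frac12\|F(y')-F(y)\|^2 .$$
The vector $DF(y)z$ is tangent to $\mathcal X_h$ at $F(y)$, so (G1) shows that the reach is at least $1$. ∎

*Proof of Lemma 3.2 (Orthogonal Bumps).* By [8], there is a compactly supported $\psi\in C^4(\mathbb R)$, orthogonal to polynomials of degree at most two, such that the functions $\psi_{l,k}(t)=2^{l/2}\psi(2^lt-k)$, $l,k\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$.

Fix $f\in C_c^\infty(\mathbb R)$. Up to constants depending on $f$, its coefficients at level $l$ are bounded by $2^{-7l/2}$ for $l\ge0$ and by $2^{l/2}$ for $l<0$. Each level of its expansion is therefore a finite sum whose $C^2$ norm is bounded by a multiple of $2^{-|l|}$. So the expansion converges to $f$ in $C^2$. It follows that the jets $(g(0),g'(0),g''(0))$ of finite combinations $g$ of wavelets form a dense subspace of $\mathbb R^3$, which must be all of $\mathbb R^3$.

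Choose finite combinations $g_0$ and $g_1$ with jets $(1,0,0)$ and $(0,1,0)$. Replace both by $g_i(2^Dt)$ with a large integer $D$. They are then supported in $(-\frac12,\frac12)$ and involve only levels $0\le l<l_*$ for some $l_*$. Put $B=2^{l_*}$, and let $\varphi$ be
$$g_1(y_1)\,g_0(y_2)\cdots g_0(y_r)$$
scaled to unit $L^2$ norm.

Near the origin, $\varphi$ is a positive multiple of $y_1$ plus $O(\|y\|^3)$. It is orthogonal to affine functions because $g_1$ is. Distinct bumps of the same scale have disjoint supports. At scale $B^{-i}$, the first factor of a bump involves only wavelets with levels in $[il_*,(i+1)l_*)$, so bumps of different scales are orthogonal as well. ∎

*Proof of Lemma 5.1 (Sampled Secants).* Let $0<s<1/4$, and let $\mathcal X_N$ be a maximal $s^2$-separated set in the geodesic metric. By (G3), $N\lesssim Vs^{-2r}$.

If a secant has length at least $s/2$, then moving its endpoints to nearest points of $\mathcal X_N$ changes the vector by at most $2s^2$ and its unit direction by at most $8s$. If it is shorter, then by (G1) its direction lies within $O(s)$ of a unit tangent vector $w$. By (G2), the geodesic of length $s$ with initial velocity $w$ has a chord of length at least $s/2$ whose direction lies within $O(s)$ of $w$. The first case applies to this chord.

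Every unit secant is thus within $O(s)$ of a sampled one. Taking $s$ to be a small constant multiple of $n^{-1/2}$ gives the required accuracy with $N\lesssim Vn^r\le n^{r+1}$. ∎
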